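\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MAT}{P_{\mathcal{I}}^c(E,R)}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\one}{\mathbf{1}}

\title{On matroid polytopes with a cardinality constraint\\ on an arbitrary subset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given a matroid, a subset $R$ of its ground set, and an increasing sequence $c$ of nonnegative integers, we consider the convex hull of the independent sets whose number of elements in $R$ is a member of $c$. Maurras and Stephan~\cite{MS} described this polytope when $R$ is the whole ground set, and their theorem was later extended to polymatroids and generalized polymatroids. We give a complete linear description for every $R$. Their forbidden sets are replaced by chains of sets whose layers lie alternately inside and outside $R$. We characterize the facet defining chains of length at least four, show that chains as long as the rank may be needed, and solve the separation problem in strongly polynomial time. We also obtain complete descriptions for cardinality constrained even delta-matroids, constant parity jump systems, and intersections of two laminar matroids. For the intersection of a graphic matroid and a partition matroid, in contrast, one forbidden cardinality suffices to make any given integer vector part of a facet normal. The largest coefficient needed for two matroids on $n$ elements is $2^{\Theta(n)}$.
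\end{abstract}

\section{Introduction}
Let $M=(E,\I)$ be a matroid on $n$ elements with rank function $r$ and closure operator $\cl$. For $F\subseteq E$ we write $\chi^F$ for the incidence vector, $M|F$ for the restriction, $M/F$ for the contraction, and $x(F):=\sum_{e\in F}x_e$. Edmonds~\cite{E71} showed that the \emph{matroid polytope} $P_\I(E):=\conv\{\chi^I:I\in\I\}$ consists of the nonnegative vectors that satisfy the \emph{rank inequalities} $x(F)\le r(F)$, $F\subseteq E$.

Fix a set $R\subseteq E$, whose elements we call \emph{red}, and a \emph{cardinality sequence} $c=(c_1,\dots,c_m)$ of integers with $0\le c_1<\dots<c_m\le r(R)$. We study
\[
\MAT:=\conv\{\chi^I : I\in\I,\ |I\cap R|\in\{c_1,\dots,c_m\}\}.
\]
For example, the forests of a graph with an odd number of red edges give such a polytope, and the spanning trees among them give one of its faces. Optimization over $\MAT$ is easy, since each number of red elements can be treated separately (see Gabow and Tarjan~\cite{GT}). Our concern is the linear description.

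For $R=E$ the description is known. The free matroid was settled by Maurras~\cite{M77} and Camion and Maurras~\cite{CM}, and independently by Gr\"otschel~\cite{G}. For an arbitrary matroid, Maurras and Stephan~\cite{MS} proved that it suffices to add to Edmonds' system the bounds $c_1\le x(E)\le c_m$ and the \emph{rank induced forbidden set inequalities}
\begin{equation}\label{FS}
(c_{p+1}-r(F))\,x(F)-(r(F)-c_p)\,x(E\setminus F)\le c_p(c_{p+1}-r(F)),
\end{equation}
where $c_p<r(F)<c_{p+1}$. They also raised the corresponding question for the intersection of two matroids.

Their theorem was carried over to polymatroids in~\cite{SS,MSS}. Fujishige and Ma{\ss}berg~\cite{FM} then found a general criterion, dual consistency, under which given systems for the single cardinalities combine to a complete description. The criterion allows any linear function in place of $x(E)$, but it does not supply the systems. They verified it for generalized polymatroids and certain dual greedy polyhedra, and found the additional inequalities needed for bipartite matchings. They also showed that it fails for the usual system of (poly)matroid intersection, which refuted the conjectured description for that case. All of these explicit descriptions concern the total cardinality. A constraint on the number of red elements can be much harder to describe: N\"agele, N\"obel, and Zenklusen~\cite{NNZ} proved that the odd-red bipartite perfect matching polytope has facets with many distinct coefficients.

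Many distinct coefficients already occur for a single matroid. Take the graph on the nodes $1,\dots,5$ with the edges $ij$, $1\le j-i\le2$. Colour $ij$ red if $i$ is odd, and let $c=(1,3)$. We shall see that, for the graphic matroid,
\begin{equation}\label{example}
(x_{12}+x_{13})+2(x_{23}+x_{24})+3(x_{34}+x_{35})+4x_{45}\le 9
\end{equation}
defines a facet. Its coefficients take four values, whereas those of \eqref{FS} take two, and its level sets are alternately red and not red. This turns out to be the general pattern.

Let $\F$ be a chain $E\supseteq F_1\supsetneq F_2\supsetneq\dots\supsetneq F_k\ne\emptyset$ of \emph{length} $k\ge0$. Put $F_j:=\emptyset$ for $j>k$ and $L_j:=F_j\setminus F_{j+1}$. We call $\F$ \emph{$R$-alternating} if $L_j\subseteq R$ for odd $j$ and $L_j\cap R=\emptyset$ for even $j$. With such a chain we associate
\begin{align*}
\rho_\F&:=r(F_1)-r(F_2)+r(F_3)-\cdots,\\
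s_\F(x)&:=x(R\setminus F_1)+\sum_{j\text{ even}}\bigl(r(F_j)-x(F_j)\bigr),\\
t_\F(x)&:=\sum_{j\text{ odd}}\bigl(r(F_j)-x(F_j)\bigr).
\end{align*}
We prove that the following system determines $\MAT$ for all $M$, $R$, and $c$:
\begin{gather}
(\rho_\F-c_p)\,s_\F(x)+(c_{p+1}-\rho_\F)\,t_\F(x)\ \ge\ (\rho_\F-c_p)(c_{p+1}-\rho_\F)\nonumber\\
\text{for all $R$-alternating chains $\F$ and all $p$ with $c_p<\rho_\F<c_{p+1}$,}\label{chain}\\
c_1\le x(R)\le c_m,\label{bounds}\\
x(F)\le r(F)\quad\text{for all }F\subseteq E,\label{rank}\\
x_e\ge0\quad\text{for all }e\in E.\label{nn}
\end{gather}
We refer to \eqref{chain} as the \emph{forbidden chain inequalities}. To see that they are valid, note that $s_\F$ and $t_\F$ are nonnegative on $P_\I(E)$. Since $x(F_1)-x(F_2)+\cdots=x(R\cap F_1)$, we have
\[
t_\F(x)-s_\F(x)=\rho_\F-x(R).
\]
Hence $x(R)\le c_p$ implies $t_\F(x)\ge\rho_\F-c_p$, and $x(R)\ge c_{p+1}$ implies $s_\F(x)\ge c_{p+1}-\rho_\F$. In both cases one term on the left of \eqref{chain} already reaches the right hand side.

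If $R=E$, an alternating chain has at most one member, and \eqref{chain} becomes \eqref{FS}. So the theorem of Maurras and Stephan is a special case. Adding the equation $x(E)=r(E)$ describes the bases with a permitted number of red elements.

Section 2 contains the proof of completeness, the study of facets, and the separation routine. Section 3 treats constant parity jump systems, which cover generalized polymatroids with a constraint on an arbitrary subset, and then the intersection of two matroids. There we show that forbidden chains describe the polytope for two laminar matroids, while for a graphic matroid and a partition matroid the facet coefficients can be prescribed at will. Section 4 comments on the limits of the results.

\section{Polyhedral analysis of $\MAT$}
We begin with some remarks on an arbitrary nonempty polytope $P\subseteq\mathbb R^E$ and a vector $d\in\mathbb R^E$. For $G\subseteq P$ write $G_a:=\{x\in G:dx=a\}$, and let
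\[
P^c:=\conv(P_{c_1}\cup\dots\cup P_{c_m}).
\]
A \emph{triple} $(s,t,\rho)$ consists of a number $\rho$ and two affine functions $s,t$ that are nonnegative on $P$ and satisfy $t(x)-s(x)=\rho-dx$ for all $x$. If $a<\rho<b$ for consecutive members $a,b$ of $c$, the \emph{cut} of the triple is
\begin{equation}\label{cut}
(\rho-a)\,s(x)+(b-\rho)\,t(x)\ge(\rho-a)(b-\rho).
\end{equation}
It is valid for $P^c$ by the argument in the introduction. Other triples have no cut.

For $x\in P$ and $0<\mu<1$ let
\[
Q(x,\mu):=\{z\in\mu P: x-z\in(1-\mu)P\},\qquad \nu(x,\mu):=\max\{dz:z\in Q(x,\mu)\}.
\]
Note that $\mu x\in Q(x,\mu)$. If $x=(1-\mu)y+\mu y'$ with $y,y'\in P$, then $\mu\,dy'\le\mu\rho+\mu s(y')\le\mu\rho+s(x)$ for every triple. Thus
\begin{equation}\label{weak}
\nu(x,\mu)\le s(x)+\mu\rho .
\end{equation}
A family of triples is \emph{sufficient} if, for all $x\in P$ and $0<\mu<1$, one of its members gives equality in \eqref{weak}. This notion does not depend on $c$.

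The next two lemmas are standard disjunctive programming, and we include their short proofs. Inequalities \eqref{cut} have the form of Balas' intersection cuts~\cite{B}. Andersen, Cornu\'ejols, and Li~\cite{ACL} showed that the intersection cuts from all feasible and infeasible bases give the hull of a split disjunction, and the program defining $\nu$ is essentially the membership test of Bonami~\cite{Bo}. Our task will be to find sufficient families with a combinatorial structure.

\begin{Lemma}\label{L:suff}
If a family of triples is sufficient, then $P^c$ is the set of points $x\in P$ with $c_1\le dx\le c_m$ that satisfy the cuts of the family.
\end{Lemma}

\begin{proof}
Let $x$ be such a point. We may assume that $a<dx<b$ for consecutive members $a,b$ of $c$. Put $\mu:=(dx-a)/(b-a)$. For any triple, the left side of \eqref{cut} minus the right side equals $(b-a)\Delta$, where
\begin{equation}\label{Delta}
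\Delta:=s(x)-\mu(b-\rho)=t(x)-(1-\mu)(\rho-a).
\end{equation}
These two expressions show that $\Delta<0$ is possible only if $a<\rho<b$. Hence $\Delta\ge0$ for all members of the family, and sufficiency gives $\nu(x,\mu)\ge\mu b$. The convex set $Q(x,\mu)$ also contains $\mu x$, and $d(\mu x)<\mu b$. So it contains a point $z$ with $dz=\mu b$. Now $x$ is a convex combination of $z/\mu\in P_b$ and $(x-z)/(1-\mu)\in P_a$.
\end{proof}

Let $h(w):=\max\{wx:x\in P\}$. Each $w\in\mathbb R^E$ defines a triple
\begin{equation}\label{triple}
s_w(x):=h(w)-wx,\quad t_w(x):=h(w+d)-(w+d)x,\quad \rho_w:=h(w+d)-h(w).
\end{equation}
For fixed $x$ and $\mu$, the right hand side of \eqref{weak} is then
\[
\varphi(w):=(1-\mu)\,h(w)+\mu\,h(w+d)-wx .
\]

\begin{Lemma}\label{L:dual}
The function $\varphi$ attains its minimum over $\mathbb R^E$, and the minimum is $\nu(x,\mu)$.
\end{Lemma}

\begin{proof}
We have $\nu(x,\mu)=\max\{dz: y\in(1-\mu)P,\ z\in\mu P,\ y+z=x\}$. The Lagrangian relaxation of $y+z=x$ with multiplier $w$ has value $\varphi(w)$. The claim is linear programming duality.
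\end{proof}

\subsection{A complete linear description}
\begin{Theorem}\label{T:main}
For $P=P_\I(E)$ and $d=\chi^R$, the triples $(s_\F,t_\F,\rho_\F)$ of the $R$-alternating chains are sufficient. System \eqref{chain}--\eqref{nn} is a complete linear description of $\MAT$.
\end{Theorem}

\begin{proof}
By the greedy algorithm~\cite{E71},
\begin{equation}\label{greedy}
h(w)=\int_0^\infty r(\{e:w_e\ge\tau\})\,\mathrm d\tau .
\end{equation}
Thus $h$ is linear on every cell of the arrangement of the hyperplanes $w_e=0$ and $w_e=w_f$. So every edge of $P$ is parallel to a unit vector or to a difference of two unit vectors. As the vertices are $0/1$-vectors, $x(R)$ changes by at most one along an edge. For an integer $a$, every vertex of $P_a$ is therefore a vertex of $P$. This shows $P^c=\MAT$, and by Lemma~\ref{L:suff} it remains to prove sufficiency.

Fix $x\in P$ and $0<\mu<1$, and let $w$ minimize $\varphi$. We modify $w$ in three steps.

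(1) \emph{Rounding.} We use the usual threshold rounding. For $0\le\theta<1$ let $w^\theta_e:=\lfloor w_e+\theta\rfloor$. Then $\int_0^1w^\theta\,\mathrm d\theta=w$, and by \eqref{greedy}
\[
\int_0^1h(w^\theta)\,\mathrm d\theta=\int_0^1\sum_{j\ge1}r(\{e:w_e\ge j-\theta\})\,\mathrm d\theta=h(w).
\]
Since $d$ is integral, $(w+d)^\theta=w^\theta+d$. Hence $\varphi(w)=\int_0^1\varphi(w^\theta)\,\mathrm d\theta$, and we may assume that $w$ is integral. Raising an entry $w_e<-d_e$ to $-d_e$ changes neither $h(w)$ nor $h(w+d)$, and it does not increase $-wx$. So we may also assume $w\ge-d$.

(2) \emph{Level sets.} For $j\ge1$ let $F_j:=\{e:2w_e+d_e\ge j\}$. The number $2w_e+d_e$ is odd exactly when $e$ is red, so the layers $F_j\setminus F_{j+1}$ have the required colours. Moreover, $F_{2i}=\{e:w_e\ge i\}$ and $F_{2i-1}=\{e:w_e+d_e\ge i\}$. The only negative entries of $w$ are the entries $-1$ on $R\setminus F_1$. Thus
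\begin{equation}\label{wF}
w=\sum_{j\text{ even}}\chi^{F_j}-\chi^{R\setminus F_1},\qquad w+d=\sum_{j\text{ odd}}\chi^{F_j}.
\end{equation}
By \eqref{greedy}, the triple of $w$ is $(s_\F,t_\F,\rho_\F)$, where $\F$ is the sequence of the nonempty sets $F_j$.

(3) \emph{Repetitions.} If $F_j=F_{j+1}\ne\emptyset$, delete both sets from $\F$. The remaining indices keep their parity and the layers keep the required colours. The number $\rho_\F$ is unchanged. So is the set $R\setminus F_1$, because in the case $j=1$ the set $F_1\setminus F_3$ has no red element. The value $s_\F(x)$ drops by $r(F_j)-x(F_j)\ge0$.

Repeating (3), we reach an $R$-alternating chain with $s_\F(x)+\mu\rho_\F\le\varphi(w)=\nu(x,\mu)$.
\end{proof}

\subsection{Facets}
We first give a criterion for general $P$ and $d$, which will be used again in Section 3. Let $a<\rho_w<b$ for consecutive members $a,b$ of $c$. Let $G$ and $G'$ be the faces of $P$ on which $s_w$ and $t_w$ vanish, respectively. Let $U$ be the space of vectors $u$ such that $ux$ is constant on $G$ and constant on $G'$.

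\begin{Lemma}\label{L:facet}
The cut of $w$ defines the face $\conv(G_a\cup G'_b)$ of $P^c$. Suppose that $dx$ takes values on both sides of $a$ on $G$, that it takes values on both sides of $b$ on $G'$, and that $U=\{0\}$. Then $P^c$ is full-dimensional and this face is a facet.
\end{Lemma}

\begin{proof}
A point $x\in P$ with $dx\le a$ satisfies \eqref{cut} with equality if and only if $s_w(x)=0$ and $t_w(x)=\rho_w-a$, that is, $x\in G_a$. The case $dx\ge b$ is symmetric. This proves the first claim.

Now assume the hypotheses. The segment from a point of $G$ with $dx<a$ to a point of $G'_b$ meets $P_a$ in a point with $s_w>0$. Hence the face is proper.

Let $gx$ be constant on the face. The affine hull of $G_a$ is the intersection of the affine hull of $G$ with the hyperplane $dx=a$. So $(g+\tau d)x$ is constant on $G$ for some $\tau$. Likewise $(g+\tau'd)x$ is constant on $G'$ for some $\tau'$. Then
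\[
g+\tau d-(\tau'-\tau)w=g+\tau'd-(\tau'-\tau)(w+d)
\]
belongs to $U$, and so $g$ is a linear combination of $w$ and $d$. Subtracting a multiple of the normal vector $(b-a)w+(b-\rho_w)d$ of the cut leaves a multiple of $d$. This multiple is zero, since $dx$ is not constant on the face. Thus the face has dimension $n-1$.
\end{proof}

We return to $\MAT$. For an $R$-alternating chain $\F$ of length $k$, consider the minors $N_j:=(M|F_j)/F_{j+2}$ on $L_j\cup L_{j+1}$, $j=1,\dots,k$. Let $\Gamma$ be the graph on $E$ in which two elements are adjacent if they lie in the same connected component of some $N_j$. Put
\begin{align*}
D&:=\cl(F_2)\cup\bigl((R\setminus F_1)\cap\cl(F_1)\bigr),\\
\alpha&:=\sum_{j\text{ even}}\bigl(r(F_j)-r(L_j\cup F_{j+2})\bigr),\\
\beta&:=r(R\cup F_1)-r(F_1)+\sum_{j\text{ odd}}\bigl(r(L_j\cup F_{j+2})-r(F_{j+2})\bigr).
\end{align*}

\begin{Theorem}\label{T:facet}
Let $c_p<\rho_\F<c_{p+1}$. Suppose that
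\begin{enumerate}
\item[(i)] $\alpha<c_p$ and $c_{p+1}<\beta$, and
\item[(ii)] no component of $\Gamma$ is contained in $D$.
\end{enumerate}
Then $\MAT$ is full-dimensional and the forbidden chain inequality of $\F$ defines a facet. If $k\ge4$ and $\MAT$ is full-dimensional, then (i) and (ii) are also necessary.
\end{Theorem}

\begin{proof}
Let $a:=c_p$ and $b:=c_{p+1}$, and define $w$ by \eqref{wF}. The inequality of $\F$ is the cut of $w$. The face $G$ is the product of the base polytopes of the $N_j$ with $j$ even and of the matroid polytope of $M/F_2$, with the coordinates in $R\setminus F_1$ fixed to zero. The face $G'$ is the product of the base polytopes of the $N_j$ with $j$ odd and of the matroid polytope of $M/F_1$. Optimizing in each factor gives
\[
\alpha=\min\{x(R):x\in G\},\qquad\beta=\max\{x(R):x\in G'\}.
\]
A linear function is constant on a base polytope if and only if its coefficients are constant on each component of the matroid. It is constant on a matroid polytope if and only if its coefficients vanish outside the loops. Hence $U$ consists of the vectors that are constant on the components of $\Gamma$ and vanish outside $D$. So (ii) means $U=\{0\}$.

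\emph{Sufficiency.} Extend a basis of $F_k$ successively to bases of $F_{k-1},\dots,F_1$. This gives a point of $G\cap G'$ with $x(R)=\rho_\F$. Together with (i) and (ii), it shows that Lemma~\ref{L:facet} applies.

\emph{Necessity.} Assume that the inequality defines a facet. Suppose that, for some $K\subseteq E$, the value $x(K)$ is constant on $G_a$ and constant on $G'_b$. We claim that $K\in\{\emptyset,R\}$. Indeed, $(\chi^K+\tau d)x$ is constant on the facet for a suitable $\tau$, so $\chi^K=\sigma w+\tau'd$ for some $\sigma,\tau'$. The right hand side equals $\sigma$ on $L_2$ and $2\sigma$ on $L_4$. This forces $\sigma=0$ and proves the claim.

If $\alpha\ge a$, every point of $G_a$ minimizes $x(R)$ in each factor of $G$. It then has $x(L_1)=0$ and $x(F_1)=r(F_2)$. Since $x(F_1)=r(F_1)$ on $G'$, the set $K=F_1$ contradicts the claim. If $\beta\le b$, every point of $G'_b$ maximizes $x(L_1)$ over the base polytope of $N_1$. Then $x(F_2)=r(F_1)-x(L_1)$ is constant on $G'_b$, and $K=F_2$ contradicts the claim. This proves (i).

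If a component $K$ of $\Gamma$ lies in $D$, then $\chi^K\in U$, and so $K=R$. But $x(R)$ takes both values $\alpha$ and $\rho_\F>\alpha$ on $G$, a contradiction.
\end{proof}

The length of the chains cannot be restricted. For $k\ge4$, take the graphic matroid of the graph on $1,\dots,k+1$ with the edges $ij$, $1\le j-i\le2$, where $ij$ is red if $i$ is odd. Let $F_j$ be the set of edges with both ends at least $j$. Then $r(F_j)=r(L_j\cup F_{j+2})=k+1-j$, whence $\rho_\F=\lceil k/2\rceil$, $\alpha=0$, and $\beta=k$. Each of $N_1,\dots,N_{k-1}$ is a triangle, possibly with a doubled edge. Hence $\Gamma$ is connected, while $D=F_2\ne E$. So this chain of length $k=r(E)$ gives a facet whenever $0<c_p<\lceil k/2\rceil<c_{p+1}<k$, and the facet has $k$ distinct coefficients. For $k=4$ it is \eqref{example}.

\subsection{Separation problem}
The proof of Theorem~\ref{T:main} reduces the search for a violated chain to the minimization of $\varphi$ over integer vectors.

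\begin{Theorem}
If $M$ is given by an independence oracle, the separation problem for system \eqref{chain}--\eqref{nn} can be solved in strongly polynomial time.
\end{Theorem}

\begin{proof}
Let $x$ be the given point. Check \eqref{bounds} and \eqref{nn} directly, and \eqref{rank} with Cunningham's algorithm~\cite{C}. Suppose that they hold. If $x(R)$ is a member of $c$, then $x\in\MAT$. Otherwise choose $a,b,\mu$ as in the proof of Lemma~\ref{L:suff}.

By \eqref{greedy} and the submodularity of $r$, the function $\varphi$ is submodular on $\mathbb Z^E$ with respect to componentwise minimum and maximum. By Theorem~\ref{T:main} and \eqref{wF}, its minimum $\nu(x,\mu)$ is attained in $\{-1,\dots,n\}^E$. The map $w\mapsto\{(e,j):0\le j\le w_e\}$ identifies this box with a lattice family on $n(n+1)$ elements. So a minimizer can be found in strongly polynomial time \cite[Chapters 45 and 49]{S}.

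If $\nu(x,\mu)\ge\mu b$, then $x\in\MAT$ by the proof of Lemma~\ref{L:suff}. Otherwise the steps in the proof of Theorem~\ref{T:main} turn the minimizer into a chain $\F$ with $\Delta<0$ in \eqref{Delta}. Then $a<\rho_\F<b$, and $x$ violates the inequality of $\F$.
\end{proof}

\section{Polyhedral analysis beyond a single matroid}
In this section the constraint is on the total cardinality, so $d$ is the all-ones vector $\one$.

\subsection{Jump systems}
A \emph{step} from $x\in\mathbb Z^E$ towards $y\in\mathbb Z^E$ is a vector $\sigma=\pm\chi^e$ with $\|y-x-\sigma\|_1<\|y-x\|_1$. A nonempty set $J\subseteq\mathbb Z^E$ is a \emph{jump system} if, for all $x,y\in J$ and every step $\sigma$ from $x$ towards $y$, either $x+\sigma\in J$, or $x+\sigma+\sigma'\in J$ for some step $\sigma'$ from $x+\sigma$ towards $y$. We assume that $J$ is finite and has \emph{constant parity}, which means that all sums $x(E)$, $x\in J$, have the same parity.

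Examples are the even delta-matroids, which form the case $J\subseteq\{0,1\}^E$, and the degree sequences of the subgraphs of a graph. Further, the map $x\mapsto(x|_R,\,-x|_{E\setminus R},\,x(E))$ takes the lattice points of a bounded integral generalized polymatroid to a jump system, since up to signs the image is the set of lattice points of an integral base polyhedron. Its coordinate sums are $2x(R)$. So constraints on an arbitrary subset of a generalized polymatroid are included.

For disjoint $A,B\subseteq E$ let $f(A,B):=\max\{x(A)-x(B):x\in J\}$. Bouchet and Cunningham~\cite{BC} showed that $P:=\conv J$ is described by the inequalities $x(A)-x(B)\le f(A,B)$, and that $wx$ is maximized by a greedy algorithm that uses only the signs of the $w_e$ and the order of the $|w_e|$. Thus $h$ is linear on the cells of the arrangement $w_e=0$, $w_e=\pm w_f$, and for integral $w$,
\[
h(w)=\sum_{j\ge1}f\bigl(\{e:w_e\ge j\},\{e:w_e\le-j\}\bigr).
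\]
This makes the triples \eqref{triple} explicit. Call $w$ a \emph{zigzag vector} if the set of its entries is the union of two initial segments, possibly empty, of the sequences
\[
0,-2,2,-4,4,\dots\qquad\text{and}\qquad-1,1,-3,3,-5,\dots
\]

\begin{Theorem}\label{T:jump}
Let $J$ be a finite constant parity jump system, and let $c_1<\dots<c_m$ be integers of the same parity as its coordinate sums. Then $\conv\{x\in J:x(E)\in\{c_1,\dots,c_m\}\}$ is completely described by the inequalities $x(A)-x(B)\le f(A,B)$, the bounds $c_1\le x(E)\le c_m$, and the cuts \eqref{cut} of the zigzag vectors.
\end{Theorem}

\begin{proof}
We first show that this polytope is $P^c$. A vertex of $P_{c_p}$ is a vertex of $P$ or lies on an edge $[x,y]$ of $P$ with $x(E)<y(E)$. Every edge is parallel to some $\chi^e$ or $\chi^e\pm\chi^{e'}$. By parity, $y-x$ is therefore a positive integer multiple of $\delta:=\chi^e+\chi^{e'}$, where $e=e'$ is allowed.

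Let $x'\ne y$ be a point of $J$ on this edge, and suppose $x'+\delta\notin J$. By parity, the axiom applied to the steps $\chi^e$ and $\chi^{e'}$ gives $x'+2\chi^e\in J$ and $x'+2\chi^{e'}\in J$. In particular $e\ne e'$. These two points lie outside the edge and their midpoint lies on it, which is impossible for a face. Hence $x,x+\delta,x+2\delta,\dots,y$ all belong to $J$, and so does every vertex of $P_{c_p}$.

By Lemmas~\ref{L:suff} and~\ref{L:dual}, it remains to show that some zigzag vector minimizes $\varphi$. This function is affine on the cells of the arrangement
\[
w_e=0,\quad w_e=-1,\quad w_e=w_{e'},\quad w_e+w_{e'}=0,\quad w_e+w_{e'}=-2 .
\]
The cells are pointed, so the minimum is attained at a vertex $w$ of the arrangement. Form a graph on the set of entries of $w$ by joining two distinct values if their sum is $0$ or $-2$. Each value has at most one neighbour of each kind, so the graph is bipartite.

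Suppose that a component contains neither $0$ nor $-1$. Add $\varepsilon$ to all entries of $w$ with values in one of its colour classes, and subtract $\varepsilon$ from those in the other. This preserves every equation of the arrangement that $w$ satisfies, which is impossible at a vertex. So every component contains $0$ or $-1$. Following the edges from these two values produces initial segments of the two sequences above.
\end{proof}

\subsection{The intersection of two matroids}
Let $M_1,M_2$ be matroids on $E$ with polytopes $P^{(1)},P^{(2)}$, and let $P:=P^{(1)}\cap P^{(2)}$. By Edmonds' theorem~\cite{E70}, $P$ is the convex hull of the common independent sets. Applied to the truncations of $M_1$ and $M_2$, the theorem also shows that $P^c$ is the convex hull of the common independent sets whose cardinality is a member of $c$.

Chains for proper subsets $R$ enter here although only the total cardinality is constrained. Let $\F_1$ be an $R$-alternating chain, evaluated in $M_1$, and $\F_2$ an $(E\setminus R)$-alternating chain, evaluated in $M_2$. Then
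\begin{equation}\label{sum}
(s_{\F_1}+s_{\F_2},\ t_{\F_1}+t_{\F_2},\ \rho_{\F_1}+\rho_{\F_2})
\end{equation}
is a triple for $P$ and $d=\one$. A matroid is \emph{laminar} if its independent sets are defined by upper bounds on their intersections with the members of a laminar family.

\begin{Theorem}\label{T:laminar}
If $M_1$ and $M_2$ are laminar, then $P^c$ is completely described by $x\in P$, the bounds $c_1\le x(E)\le c_m$, and the cuts of the triples \eqref{sum}, taken over all $R$, $\F_1$, and $\F_2$.
\end{Theorem}

\begin{proof}
Fix $x\in P$ and $0<\mu<1$. Then $Q(x,\mu)=Q^{(1)}\cap Q^{(2)}$, where $Q^{(i)}$ is the corresponding set for $P^{(i)}$. The polytope $P^{(i)}$ is given by nonnegativity and by upper bounds on a laminar family that includes the singletons. Hence $Q^{(i)}$ is given by lower and upper bounds on that family, and so it is a generalized polymatroid. For two bounded generalized polymatroids with a common point, the intersection theorem (see Frank and Tardos~\cite{FT}) gives
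\[
\max_{z\in Q^{(1)}\cap Q^{(2)}}z(E)=\min_{R\subseteq E}\Bigl(\max_{z\in Q^{(1)}}z(R)+\max_{z\in Q^{(2)}}z(E\setminus R)\Bigr).
\]
Take a minimizing $R$. By Theorem~\ref{T:main}, the two maxima on the right equal $s_{\F_i}(x)+\mu\rho_{\F_i}$ for suitable chains $\F_1,\F_2$. Thus the triples \eqref{sum} are sufficient.
\end{proof}

The coefficients in Theorems~\ref{T:main} and~\ref{T:laminar} are integers of size $O(n^2)$. For arbitrary matroids the bound is exponential.

\begin{Theorem}\label{T:upper}
For any two matroids, a sufficient family is given by the vectors $w$ such that $qw$ is integral and $\|qw\|_\infty\le2\cdot8^n$ for some integer $1\le q\le8^n$. In particular, $P^c$ has a complete description whose left hand sides have integer coefficients of absolute value at most $3n8^n$.
\end{Theorem}

\begin{proof}
Let $h_i$ be the function \eqref{greedy} for $M_i$. By linear programming duality, $h(w)=\min\{h_1(u)+h_2(v):u+v=w\}$; this is the weight splitting of Frank~\cite{F}. Hence $w=u+v$ minimizes $\varphi$ whenever $(u,v,y)\in\mathbb R^{3n}$ minimizes
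\[
(1-\mu)\bigl(h_1(u)+h_2(v)\bigr)+\mu\bigl(h_1(u+\one-y)+h_2(v+y)\bigr)-(u+v)x .
\]
Consider the hyperplanes on which one of the vectors $u$, $v$, $u+\one-y$, $v+y$ has a given entry equal to zero or two given entries equal. The function is affine on the cells of this arrangement, and the cells are pointed. So the minimum is attained at a vertex.

Each of the equations has at most four nonzero entries, the right hand side included, and all of them are $\pm1$. By Cramer's rule and Hadamard's inequality, the coordinates of a vertex have a common denominator $q\le2^{3n}$ and numerators of absolute value at most $2^{3n}$. This proves the first claim. Since $P$ is integral, $q\rho_w$ is an integer. The cut of $w$, multiplied by $q$, has the normal vector $(b-a)qw+(b-\rho_w)q\one$, which gives the second claim.
\end{proof}

The exponential bound cannot be avoided, and in fact the coefficients can be prescribed. The proof lets each copy of $K_4$ enforce one addition. Building large numbers from additions is a familiar device in universality proofs; see, for instance, De Loera and Onn~\cite{DO}.

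\begin{Theorem}\label{T:univ}
Let $0\ne\gamma\in\mathbb Z^N$ and $q:=2\|\gamma\|_\infty$. There are a graphic matroid $M_1$ and a partition matroid $M_2$ on $O(N\log q)$ elements, and an integer $\rho$, with the following property. Whenever $\rho-1$ and $\rho+1$ are consecutive members of $c$, the polytope $P^c$ is full-dimensional and has a facet defining inequality in which $N$ of the variables have the coefficients $\gamma_1,\dots,\gamma_N$.

Moreover, for infinitely many $n$ there is such a pair of matroids on $n$ elements for which every integral description of $P^c$ has a coefficient of absolute value at least $2^{n/9-2}$.
\end{Theorem}

\begin{proof}
Choose integers $z_0=0$, $z_1=1$, $z_2,\dots,z_\ell=q$ in $[0,q]$ such that each $z_k$ with $k\ge2$ is a sum $z_i+z_j$ with $i,j<k$, and such that $\gamma_1+q/2,\dots,\gamma_N+q/2$ occur at distinct positions. Binary expansion gives such a sequence with $\ell=O(N\log q)$. Fix one pair $(i,j)$ for each $k\ge2$, and put $\xi_i:=z_i/q\in[0,1]$.

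(1) \emph{The matroids.} Let $M_1$ be the graphic matroid of the following graph. For each $i=0,\dots,\ell$ it has one component consisting of two parallel edges $e_i,f_i$ and one consisting of a single edge $g_i$. For each $k=2,\dots,\ell$ it has a component $K_4$. We denote the edges of any such copy by $\sigma_1,\sigma_2,\sigma_3$ and $\tau_{12},\tau_{13},\tau_{23}$. Here $\sigma_1,\sigma_2,\sigma_3$ form a star with leaves $1,2,3$, and the indices of the other edges name their ends.

The table assigns colours from $\{0,\dots,\ell\}$ to some edges, and it defines two weight vectors. Its right part refers to the copy of $K_4$ for $z_k=z_i+z_j$.
\[
\begin{array}{c|ccc|cccccc}
 & e_i&f_i&g_i&\sigma_1&\sigma_2&\sigma_3&\tau_{12}&\tau_{13}&\tau_{23}\\\hline
\text{colour}& i&\text{none}&i&0&i&\text{none}&0&j&k\\
w&0&\xi_i-1&-\xi_i&\xi_j&\xi_j&0&\xi_j&0&0\\
w'&\xi_i&\xi_i&0&\xi_j&\xi_k&1&\xi_j&\xi_j&\xi_k
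\end{array}
\]
Let $I$ consist of all edges $e_i$ and all stars, and put $\rho:=|I|$. A set is independent in $M_2$ if it has at most as many edges of each colour as $I$ has. Uncoloured edges are unrestricted.

(2) \emph{The set $I$ is optimal for $w$ and for $w+\one$.} Consider either $w$ or $w'$. The edges of $I$ have nonnegative weight and the $g_i$ have nonpositive weight. Every other edge is at most as heavy as each edge of its fundamental circuit, because $0\le\xi_j\le\xi_k\le1$. So $I$ is a forest of maximum weight for both vectors.

The vector $w+\one-w'$ equals $1-\xi_i\ge0$ on colour $i$ and $0$ on the uncoloured edges. So $I$ maximizes it over $M_2$. Hence $I$ maximizes both $w$ and $w+\one$ over $P$. In the notation of Lemma~\ref{L:facet}, $\chi^I\in G\cap G'$ and $\rho_w=\rho$. Let $u\in U$. We show that $u=0$.

(3) \emph{Points of $G$.} Put $I^-:=I\setminus\{e_0,\dots,e_\ell\}$. This set has room for one more edge of each colour. The following sets are common independent and have the same $w$-weight as $I$, for every $i$ and every copy of $K_4$:
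\begin{gather*}
I-e_i,\qquad I-e_0+g_0,\qquad I-e_\ell+f_\ell,\qquad I^-,\qquad I^--\sigma_3,\\
I^--\sigma_3+\tau_{13},\quad I^--\sigma_3+\tau_{23},\quad I^--\sigma_1+\tau_{12},\quad I^--\sigma_2+\tau_{12}.
\end{gather*}
Therefore $u(e_i)=u(g_0)=u(f_\ell)=0$, and in every copy of $K_4$
\[
u(\sigma_3)=u(\tau_{13})=u(\tau_{23})=0,\qquad u(\sigma_1)=u(\sigma_2)=u(\tau_{12}).
\]

(4) \emph{Points of $G'$.} The following forests have the same $w'$-weight as $I$ and the same number of edges of each colour, so they lie in $G'$. The first is taken for every $i$, and the other two for the copy of $K_4$ that belongs to $z_k=z_i+z_j$:
\[
I-e_i+f_i+g_i,\qquad I-\sigma_1+\tau_{13}+g_0-e_j+f_j,\qquad I-\sigma_2+\tau_{23}+g_i-e_k+f_k .
\]
Write $\eta_i:=u(f_i)$. Together with (3), the three sets give
\[
u(g_i)=-\eta_i,\qquad u(\sigma_1)=\eta_j,\qquad u(\sigma_2)=\eta_k-\eta_i .
\]
Hence $\eta_0=0$ and $\eta_k=\eta_i+\eta_j$. By induction $\eta_k=z_k\eta_1$ for all $k$. Since $\eta_\ell=0$ and $z_\ell=q>0$, all $\eta_k$ vanish, and so $u=0$.

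(5) \emph{The facet.} The face $G$ contains $I$ and $I^-$, of cardinalities $\rho$ and $\rho-\ell-1$. The face $G'$ contains $I$ and the set of cardinality $\rho+\ell+1$ obtained by replacing every $e_i$ with $f_i$ and $g_i$. So Lemma~\ref{L:facet} applies with $a=\rho-1$ and $b=\rho+1$. The resulting facet defining inequality is
\[
(2w+\one)\,x\le(2w+\one)\,\chi^I-1 .
\]
Its coefficient is $1$ on $e_i$ and $2\xi_i-1$ on $f_i$. After multiplication by $q/2$, the coefficient of $f_i$ is $z_i-q/2$. This proves the first claim.

For the second, apply the construction to the sequence $z_k=2^{k-1}$, $1\le k\le\ell$, with $\ell\ge3$. Then $n=9\ell-3$, and the coefficients of $f_1$ and $e_1$ have the ratio $2^{2-\ell}-1$. In an integral multiple of the inequality, the coefficient of $e_1$ is therefore a nonzero multiple of $2^{\ell-2}\ge2^{n/9-2}$.
\end{proof}

\section{Concluding remarks}
For one matroid, a cardinality constraint on any subset is captured by a single explicit family of inequalities. For two matroids the same family works in the laminar case. Theorems~\ref{T:upper} and~\ref{T:univ} show that in general the largest coefficient needed is $2^{\Theta(n)}$, even if only one cardinality is forbidden or only the parity is prescribed. Thus the failure observed by Fujishige and Ma{\ss}berg cannot be repaired by any family of inequalities with polynomially bounded integer coefficients, although the optimization problem is solvable in polynomial time.

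The parity assumption in Theorem~\ref{T:jump} is essential. All even subsets of $E$, together with an arbitrary family of odd subsets, form a delta-matroid (see Funk, Mayhew, and Noble~\cite{FMN}). Without the assumption, the convex hull of any family of sets of a fixed odd size would therefore occur as a face.

Some questions remain. For chains of length at most three, Theorem~\ref{T:facet} gives only a sufficient condition. One may also constrain several disjoint subsets at once. With unboundedly many subsets this contains the matroid parity problem, by taking pairs and $c=(0,2)$. We do not know an explicit description for two subsets.

\end{document}
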